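# Optimal Artifact Suppression for Prompt Decoders via Paired Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models can be regularized by a decoder that reconstructs the prompt from the Top-K features of a response. Lu et al. (2026) state that such a decoder lies within $O(\varepsilon+p_{\rm flip})$ of an artifact-free one, where $p_{\rm flip}$ is the probability that artifacts change the selected features. This term does not shrink with more data. We remove it. With $N$ prompts, $M\ge2$ responses each, margin $\delta$, and artifacts of unknown $\sigma$-sub-Gaussian law, our decoder has error of order
$$N^{-1/2}+\min\Big\{p_{\rm flip},\ \exp\Big(-c\,\tfrac{\delta}{\sigma}\sqrt{M\log N}\Big)\Big\}.$$
A minimax lower bound matches the worst-case rate for all $N$ and $M$, up to the absolute constant $c$ and the prefactor. For Gaussian artifacts and fixed $M$, the optimal constant is $1/\sqrt2$. We also show that the earlier guarantee is false for the pooled least-squares decoder for which it was stated.

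## 1 Introduction

Reward models turn human comparisons into a training signal (Christiano et al., 2017). For language models, they often learn to favor attributes unrelated to the prompt, such as length or flattery.

The CARP framework of Lu et al. (2026) counters this with a linear decoder that predicts the prompt embedding from a sparse code of the response. Its main theorem concerns least squares pooled over $N$ prompts and $M$ responses each. The theorem states that $NM\gtrsim\sigma^2\varepsilon^{-2}(d+k+\log(1/\eta))$ responses bring the decoder within $O(\varepsilon+p_{\rm flip})$ of an ideal one, with probability $1-\eta$.

This bound says nothing when flips are common. It also fails when they never occur, because artifacts still perturb the selected values (Proposition 1). It has therefore been unclear whether the ideal decoder can be learned at all.

Learning it is a deconvolution problem with three obstacles. Top-K is discontinuous, the artifact law is unknown, and the characteristic functions of both signal and artifacts may vanish. We handle the first with the margin and the other two with pairs of responses. Our contributions are as follows:

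- We construct a decoder that is consistent with two responses per prompt, however frequent the flips are (Theorem 1).
- We prove a matching lower bound. It shows that order $(\sigma/\delta)^2\log N$ responses per prompt are necessary and sufficient for the rate $N^{-1/2}$. With one response, uniform consistency is impossible (Theorem 3).
- We find the exact minimax exponent for Gaussian artifacts (Theorem 4).

## 2 Related Work

**Causal Reward Modeling.** RRM (Liu et al., 2025) and CROME (Srivastava et al., 2025) reduce spurious preferences by augmenting the training data. CARP measures alignment with the prompt directly. We take its model, its target and its margin condition.

**Repeated Measurements.** Attenuation of least squares, and its correction from replicates, are classical (Fuller, 1987). Kotlarski (1967) identified a latent law from two noisy copies. The estimators of Li and Vuong (1998) and Comte and Kappus (2015) need nonvanishing characteristic functions. Evdokimov and White (2012) allow zeros for identification. Capitao-Miniconi et al. (2024) allow them for density estimation with light-tailed signals, at logarithmic rates. Our Lemma 4 starts from a known Kotlarski-type identity for differences (Evdokimov, 2010) and integrates it along complex rays chosen from the data. For known noise, Belomestny and Goldenshluger (2021) also leave the real axis to avoid zeros.

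**Functionals of a Latent Law.** Fourier estimators of linear functionals are well developed for known or Gaussian noise (Butucea and Comte, 2009; Cai and Jin, 2010; Pensky, 2017). The closest result is that of Nguyen et al. (2026). They estimate the mass of a separated block of a compactly supported mixing law, under Gaussian noise, at the sharp order $\exp(-c\log n/\log\log n)$. We reach that order under unknown, non-Gaussian noise. We also determine the different rate for unbounded signals, together with its dependence on $M$.

## 3 Decoder Training with Paired Responses

### 3.1 Prompt–Response Model

**Setup.** For $i\le N$ and $j\le M$:

- **Prompts:** the $x_i\in\mathbb R^{d_x}$ are i.i.d., with intentions $w_i=w(x_i)$.
- **Responses:** $y_{ij}=f(w_i)+g(z_{ij})\in\mathbb R^d$, where the artifacts $z_{ij}$ are i.i.d. and independent of the prompts.
- **Pre-activations:** $v_{ij}=Py_{ij}=s_i+\xi_{ij}\in\mathbb R^k$, where $s_i=Pf(w_i)$ and $\xi_{ij}=Pg(z_{ij})$.
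- **Sparse code:** $\operatorname{TopK}(v)=I_{J(v)}v$. Here $J(v)$ indexes the $K<k$ entries of largest modulus, with ties broken by index, and $I_J$ is the coordinate projection.

We observe $x_i$ and $v_{ij}$. The maps $w,f,g$ and all laws are unknown.

The assumptions are listed in Appendix A. They involve a sub-Gaussian scale $\sigma$, a margin $\delta$, an eigenvalue bound $\lambda_0$ and a fourth-moment bound $B$. Throughout,
$$\Delta=\delta\sqrt M/\sigma .$$

**Definition 1 (Ideal Decoder).** Let $u^0=\operatorname{TopK}(s)$, $\Sigma^{(0)}_{xu}=\mathbb E[xu^{0\top}]$ and $\Sigma^{(0)}_{uu}=\mathbb E[u^0u^{0\top}]$. Following Lu et al., set
$$L^{(0)}=\Sigma^{(0)}_{xu}(\Sigma^{(0)}_{uu})^{-1},\qquad b^{(0)}=\mathbb Ex-L^{(0)}\mathbb Eu^0 .$$
The error of a decoder is $\operatorname{Err}=\|\widehat L-L^{(0)}\|_{\rm op}+\|\widehat b-b^{(0)}\|_2$.

**Definition 2 (Flip Probability).** Lu et al. define the flip probability for a given prompt. We take its largest value,
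$$p_{\rm flip}=\operatorname*{ess\,sup}\ \Pr\big(J(s+\xi)\ne J(s)\mid x\big).$$

### 3.2 Paired-Response Decoder

It suffices to estimate $\theta=(\mathbb Ex,\mathbb Eu^0,\Sigma^{(0)}_{xu},\Sigma^{(0)}_{uu})$. Each prompt supplies a *raw pair* $(v_{i1},v_{i2})$. It also supplies an *averaged pair*, the means of two disjoint groups of $\lfloor M/2\rfloor$ responses.

**Selection Estimate.** One member of a pair $(v,v')$ selects the features and the other supplies their values. Let $I=I_{J(v)}$, and let $D$ be the difference of the pair belonging to a second prompt. We average $n$ independent copies of
$$Y=\Big(x,\ Iv',\ x(Iv')^\top,\ I\big(v'v'^\top-\tfrac12DD^\top\big)I\Big).\tag{1}$$

**Fourier Estimate.** On signals that satisfy the margin condition, the entries of $u^0$ and $u^0u^{0\top}$ are exponentially close to band-limited functions (Lemma 2). Their means can therefore be read from
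$$F(t)=\mathbb E\big[Xe^{\mathrm i\langle t,s\rangle}\big],\qquad X=(1,x).$$
We estimate $F$ from averaged pairs (Lemma 4).

**Aggregation.** We combine these estimates by a projection, take a median over batches, and substitute the result into Definition 1.

### 3.3 Theoretical Analysis of the Decoder

Theorem 1 controls the parameters, and Theorem 2 controls the prediction on a new response. Both are proved in Appendix A.

**Theorem 1 (Artifact Suppression without a Flip Floor).** *Let Assumptions 1–4 hold, let $M\ge2$ and $\eta\in(0,1)$, and suppose that $n=\lfloor N/(2\lceil8\log(1/\eta)\rceil)\rfloor\ge1$. With probability at least $1-\eta$, the paired-response decoder satisfies both*
$$\operatorname{Err}\le C_1\Big(n^{-1/2}+\min\{p_{\rm flip},\,ke^{-\Delta^2/24}\}\Big),\tag{2}$$
$$\operatorname{Err}\le C_2\Big(n^{-1/2}+\exp\big(-\tfrac1{128}\Delta\sqrt{\log n}\big)\Big).\tag{3}$$
*If $\|s\|\le B$ almost surely and $n\ge16$, a variant of the decoder also satisfies*
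$$\operatorname{Err}\le C_2\exp(-c_2\log n/\log\log n).\tag{4}$$
*Here $C_1$ is a polynomial in $B$, $K\sigma^2$ and $1/\lambda_0$. The constants $C_2,c_2>0$ depend only on $k,B,\delta,\lambda_0$.*

Bound (2) gives a valid guarantee of the form $\varepsilon+p_{\rm flip}$, with a floor that also decays exponentially in $M$. Bound (3) has no floor. Already for $M=2$, it tends to zero faster than every power of $1/\log N$.

**Theorem 2 (Prediction on a New Response).** *In the setting of Theorem 1, let $r$ be the smaller of the bounds (2) and (3). For a new response $u=\operatorname{TopK}(s+\xi)$, with probability at least $1-3\eta-p_{\rm flip}$,*
$$\|\widehat Lu+\widehat b-L^{(0)}u^0-b^{(0)}\|\le r(1+B\eta^{-1/4})+C\frac{B^2}{\lambda_0}\sigma\sqrt{K+\log(1/\eta)},$$
*where $C$ is absolute.*

Outside the flip event, the sparsity $K$ thus replaces the dictionary size $k$ in Theorem 2 of Lu et al.

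## 4 Optimality

### 4.1 Pooled Least-Squares Results

**Proposition 1 (Bias without Flips).** *There is a bounded model satisfying all assumptions of Lu et al., with $p_{\rm flip}=0$, in which pooled least squares has $\|\widehat L-L^{(0)}\|_{\rm op}\to1/10$ almost surely as $N\to\infty$, for every $M$.*

Their Theorem 1 therefore cannot hold with constants independent of $\varepsilon$ and of the sample. The gap is in their Lemma 2, which omits the term $\mathbb E[I_{J(s)}\xi\xi^\top I_{J(s)}]$.

### 4.2 Minimax Results

Let $\mathcal R(N,M)$ be the infimum of those $r$ for which some estimator has $\operatorname{Err}\le r$, with probability at least $3/4$, in every model satisfying Assumptions 1–4. Define $\mathcal R_G$ in the same way for centered Gaussian artifacts with unknown covariance $\Gamma\preceq\sigma^2I$.

In this subsection we take $P=I_k$, $d_x\ge2$, $\lambda_0\le3K\delta^2/(4k)$ and $B\ge C_0(1+\sqrt K\delta+\sigma)$, where $C_0$ is a large absolute constant. Proofs are in Appendix B.

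**Theorem 3 (Lower Bound).** *There is $c=c(B,\delta)>0$ such that, for all $N,M\ge1$,*
$$\mathcal R(N,M)\ge c\Big(N^{-1/2}+\exp\big(-4\Delta\sqrt{\log N}\big)\Big).$$
*This holds even for known Gaussian artifacts and sub-Gaussian signals, in models satisfying all assumptions of Lu et al. Moreover, $\inf_N\mathcal R(N,1)>0$.*

The sample size that matters is thus $N$, and no estimator can replace it by $NM$. Together with (2), the theorem shows that, for fixed model parameters, the rate $N^{-1/2}$ is reached exactly when $M$ is at least of order $(\sigma/\delta)^2\log N$.

**Theorem 4 (Exact Gaussian Exponent).** *Fix $M\ge2$ and the model parameters. As $N\to\infty$,*
$$\mathcal R_G(N,M)=\exp\Big(-(1+o(1))\,\frac\delta\sigma\sqrt{\frac{M\log N}{2}}\Big).$$

## 5 Conclusion and Future Discussion

Top-K flips slow the learning of the ideal decoder but do not prevent it. A second response per prompt makes consistent estimation possible, and logarithmically many restore the parametric rate. The exact exponent for general sub-Gaussian artifacts, and the best dependence on $k$, remain open.

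## 6 Limitations

First, $C_2$ is very large and grows superpolynomially in $k$, and we do not claim that the Fourier estimate can be computed efficiently. Bound (2) needs only the simple averages (1).

Second, the decoder uses pre-activations and known values of $\sigma,\delta,\lambda_0,B$. We also assume fourth moments, where Lu et al. state second moments.

Third, the lower bounds are proved for $P=I_k$. We report no experiments and make no claim about downstream reward accuracy.

## A Theoretical Derivation for Artifact Suppression

Unmarked norms are Euclidean, or Frobenius for matrices and tuples. For a measure, $\|\mu\|$ is its total variation.

**Assumption 1 (Sub-Gaussian Artifacts).** $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t\in\mathbb R^k$. In particular $\mathbb E\xi=0$.

**Assumption 2 (Margin).** Almost surely $s\in\mathcal S_\delta$, the set on which $|s_j|-|s_l|\ge\delta$ for all $j\in J(s)$ and $l\notin J(s)$.

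**Assumption 3 (Nondegeneracy).** $\Sigma^{(0)}_{uu}\succeq\lambda_0I$ with $\lambda_0>0$.

**Assumption 4 (Moments).** $\mathbb E\|x\|^4\le B^4$ and $\mathbb E\|s\|^4\le B^4$, where $B\ge\max(1,\sigma)$.

These differ from the assumptions of Lu et al. in three ways.

- They state Assumption 1 for coordinates only. In that case the proof of (2) is unchanged, and (3) holds with $\sqrt k\sigma$ in place of $\sigma$.
- They state the eigenvalue bound for the noisy code, but their Lemma 5 uses it in the form above.
- They state second moments for the signal, but their Lemma 3 uses sub-Gaussian tails. Some strengthening is needed: signals of norm $\alpha^{-1/2}$ and probability $\alpha\ll1/N$ go unobserved, yet shift $\Sigma^{(0)}_{uu}$ by a constant.

A *$\tau$-pair* is $(v,v')=(s+\zeta,s+\zeta')$, where $\zeta,\zeta'$ are i.i.d., independent of $x$, and satisfy Assumption 1 with scale $\tau\le\sigma$. Raw pairs have $\tau=\sigma$. Averaged pairs have $\tau^2=\sigma^2/\lfloor M/2\rfloor\le3\sigma^2/M$. Integrating the tail bound gives $\mathbb E\langle t,\zeta\rangle^4\le16\tau^4\|t\|^4$.

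**Lemma 1 (Selection Estimate).** *For $\tau$-pairs, let $q=\operatorname{ess\,sup}\Pr(J(v)\ne J(s)\mid x)$. Then $q\le2ke^{-\delta^2/(8\tau^2)}$, and the mean of $n$ independent copies of (1) satisfies*
$$\mathbb E\|\overline Y-\theta\|\le C(B^2+K\sigma^2)n^{-1/2}+3B^2q,$$
*with $C$ absolute.*

*Proof.* As Lu et al. observe, a flip requires $\|\zeta\|_\infty\ge\delta/2$. A union bound gives the first claim.

Both $\zeta'$ and $D$ are independent of $(x,v)$, and $\mathbb EDD^\top=2\mathbb E\zeta'\zeta'^\top$. Hence
$$\mathbb E[Y\mid x,v]=(x,\,Is,\,x(Is)^\top,\,Iss^\top I).$$
Replacing $I$ by $I_{J(s)}$ changes this tuple only on a flip, and then by at most $\|s\|+\|x\|\|s\|+\|s\|^2$. So the bias is at most $3B^2q$.

Conditioning on $I$ shows that $\mathbb E\|I\zeta'\|^4$ and $\mathbb E\|ID\|^4$ are at most $CK^2\sigma^4$. Thus $\mathbb E\|Y\|^2\le C(B^2+K\sigma^2)^2$, which bounds the variance. ∎

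**Lemma 2 (Band-Limited Top-K).** *Let $0<\rho<\delta/\sqrt2$ and $T\ge0$. Let $\psi(s)$ be a product of $p\in\{1,2\}$ coordinates of $\operatorname{TopK}(s)$. There is a complex measure $\mu$ on $\{\|t\|\le T+1\}$ with $\|\mu\|\le Ce^{2\rho T}$ and*
$$\Big|\psi(s)-\int e^{\mathrm i\langle t,s\rangle}d\mu(t)\Big|\le Ce^{-\rho T}(1+\|s\|^{p+2})\qquad(s\in\mathcal S_\delta),$$
*where $C=C(k,\delta,\rho)$.*

*Proof.* For $T$ below a constant, take $\mu=0$. Otherwise fix $\rho'\in(\rho,\delta/\sqrt2)$, and put $\delta'=\delta-\sqrt2\rho'$ and $R=\delta e^{\rho T/2}$.

**Step 1 (A concentrated kernel).** We use a radial form of the classical Dolph–Chebyshev window. Fix an even Schwartz function $\Phi_0\ge0$ with $\Phi_0(0)>0$ and Fourier support in the unit ball. Set
$$\Phi_1(v)=\Phi_0(v)\cos\Big(T\sqrt{\textstyle\sum_jv_j^2-\rho'^2}\Big).$$
The cosine is entire on $\mathbb C^k$. By the identity $2(\operatorname{Im}\omega)^2=|\omega^2|-\operatorname{Re}\omega^2$, it is bounded by $e^{T\rho'+T\|\operatorname{Im}v\|}$. The Paley–Wiener–Schwartz theorem says that an entire function bounded by a multiple of $e^{T\|\operatorname{Im}v\|}$ has Fourier support in the ball of radius $T$. So $\Phi_1$ has Fourier support in the ball of radius $T+1$.

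For real $v$, we have $\Phi_1\ge0$ on $\|v\|\le\rho'$ and $|\Phi_1|\le\Phi_0$ elsewhere. On a fixed small ball around $0$, we have $\Phi_1\ge ce^{\rho T}$. For large $T$, the even kernel $\Phi=\Phi_1/\int\Phi_1$ therefore satisfies
$$\int(1+\|v\|^2)|\Phi|\le C,\qquad\int_{\|v\|>\rho'}(1+\|v\|^2)|\Phi|\le Ce^{-\rho T}.\tag{5}$$

**Step 2 (Localizing the cells).** If a function equals $\int e^{\mathrm i\langle t,\cdot\rangle}d\mu$, call $\|\mu\|$ its Fourier norm. This norm is submultiplicative and does not increase under composition with a linear form.

Let $\chi=\mathbf 1_{[0,4R]}*\delta'^{-1}\mathbf 1_{[0,\delta']}$. It takes values in $[0,1]$, vanishes on $(-\infty,0]$, and equals $1$ on $[\delta',4R]$. Since $|\widehat\chi(t)|\le\min\{4R,\,2/|t|,\,4/(\delta't^2)\}$, its Fourier norm is at most $C(1+T)$. For $|J|=K$ and $\varsigma\in\{\pm1\}^J$, put
$$\chi_{J,\varsigma}(v)=\prod_{j\in J,\ l\notin J}\chi(\varsigma_jv_j-v_l)\,\chi(\varsigma_jv_j+v_l).$$
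A nonzero value forces $J=J(v)$ and $\varsigma_j=\operatorname{sign}v_j$. So at most one of these functions is nonzero at any point.

Suppose $s\in\mathcal S_\delta$, $\|s\|\le R$ and $\|v-s\|\le\rho'$. For the set and signs of $s$, every argument of $\chi$ lies in $[\delta',4R]$. The corresponding function thus equals $1$ at $v$.

Let $\ell$ be the triangle wave of period $8R$ with $\ell(r)=r$ on $[-2R,2R]$. It has $|\ell(r)|\le|r|$ and Fourier norm $2R$. If $\psi$ is the product of coordinates $j$ and $l$, define
$$\Psi(v)=\big(\ell(v_j)\ell(v_l)-m_{jl}\big)\sum_{J\ni j,l}\sum_\varsigma\chi_{J,\varsigma}(v),\qquad m_{jl}=\int v_jv_l\,\Phi(v)\,dv.$$
If $\psi$ is coordinate $j$, use the factor $\ell(v_j)$ and sum over $J\ni j$. In both cases $|\Psi(v)|\le C(1+\|v\|^p)$. The Fourier norm of $\Psi$ is at most $C(1+R^2)(1+T)^{2K(k-K)}\le Ce^{2\rho T}$.

**Step 3 (Smoothing).** Let $\mu$ represent $\Psi*\Phi$. By Steps 1 and 2, it has the stated support and norm.

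Let $s\in\mathcal S_\delta$ with $\|s\|\le R$. On the ball of radius $\rho'$ around $s$, the function $\Psi$ equals a polynomial of degree at most $p$, whose convolution with $\Phi$ at $s$ is exactly $\psi(s)$. By (5), the error is at most $Ce^{-\rho T}(1+\|s\|^p)$.

If $\|s\|>R$, the error is at most $C(1+\|s\|^p)$, and $1\le\delta^{-2}e^{-\rho T}\|s\|^2$. ∎

Given an estimator $\widehat F$, the *Fourier estimate* $\widehat\theta_F$ uses the sample mean for $\mathbb Ex$. For the other entries of $\theta$ it uses the appropriate coordinates of $\operatorname{Re}\int\widehat F\,d\mu$. Lemma 2, Hölder's inequality and Fubini's theorem give
$$\mathbb E\|\widehat\theta_F-\theta\|\le C\Big(n^{-1/2}+e^{-\rho T}+e^{2\rho T}\sup_{\|t\|\le T+1}\mathbb E\|\widehat F(t)-F(t)\|\Big),\tag{6}$$
with $C=C(k,B,\delta,\rho)$.

The next lemma is a variant of the classical minimum-modulus estimates (Levin, 1996).

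**Lemma 3 (A Ray without Small Values).** *Let $A$ be entire, with $A(0)=1$ and $|A|\le e^h$ on $|z|\le4$. For some $\vartheta\in[0,\pi/4]$, we have $|A(re^{\mathrm i\vartheta})|\ge e^{-6h}$ for all $r\in[0,1]$.*

*Proof.* By Jensen's formula, $A$ has $m\le h/\log2$ zeros $a_j$ in $|z|\le2$. Write $A=A_0\prod_j(1-z/a_j)$.

On $|z|=4$ each factor has modulus at least $1$, so $|A_0|\le e^h$ in that disc. Harnack's inequality for $h-\log|A_0|$ on $|z|<2$ gives $|A_0|\ge e^{-2h}$ on $|z|\le1$.

Finally, $|1-re^{\mathrm i\vartheta}/a_j|\ge|\sin(\vartheta-\arg a_j)|$ for every $r$. Since $-\int_0^\pi\log\sin=\pi\log2$, the mean of $-\sum_j\log|\sin(\vartheta-\arg a_j)|$ over $[0,\pi/4]$ is at most $4m\log2\le4h$. Choose $\vartheta$ at which the sum is at most its mean. ∎

**Lemma 4 (Deconvolution with Unknown Artifacts).** *From $n$ prompts with $\tau$-pairs one can construct $\widehat F$ such that, for every $t\in\mathbb R^k$,*
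$$\mathbb E\|\widehat F(t)-F(t)\|\le C\Lambda^{211}n^{-1/2},\qquad\Lambda=B(1+\|t\|)e^{\tau^2\|t\|^2},$$
*with $C$ absolute.*

*Proof.* Fix $t$. Put $\kappa=\tau\|t\|$, $V=\langle t,v\rangle$, $V'=\langle t,v'\rangle$ and $Z=V-V'$. The signal cancels in $Z$, so $\mathbb Ee^{rZ}\le e^{\kappa^2r^2}$ for real $r$. Let $\phi(z)=\mathbb Ee^{\mathrm iz\langle t,\zeta\rangle}$.

**Step 1 (An identity).** By independence, for all $z\in\mathbb C$,
$$\begin{aligned}
A(z)&:=\mathbb Ee^{\mathrm izZ}=\phi(z)\phi(-z),\\
G(z)&:=\mathbb E[Ve^{\mathrm izZ}]=G(0)A(z)-\mathrm i\phi'(z)\phi(-z),\\
H(z)&:=\mathbb E[Xe^{\mathrm iV'}e^{\mathrm izZ}]=F(t)\phi(z)\phi(1-z).
\end{aligned}$$
All three functions are entire. Take $z=\frac12(1+\mathrm i\tan\vartheta)$ with $\vartheta\in[0,\pi/4]$, so that $1-z=\bar z$ and $|z|<1$. If $A$ has no zero on the segments $[0,z]$ and $[0,\bar z]$, define
$$Q=\mathrm iG(0)-\mathrm i\int_0^z\frac GA-\mathrm i\int_0^{\bar z}\frac GA .$$
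Since $\mathrm iG/A=\mathrm iG(0)+\phi'/\phi$, we get $e^Q=1/(\phi(z)\phi(\bar z))$. Hence $F(t)=H(z)e^Q$.

**Step 2 (The estimator).** Let $\widehat A,\widehat G,\widehat H$ be the empirical means. Choose the smallest $\vartheta$ that maximizes the minimum of $|\widehat A|$ on the two segments, and form $\widehat Q$ accordingly. Let $\widehat F(t)$ be the projection of $\widehat H(z)e^{\widehat Q}$ onto the ball of radius $2B$, which contains $F(t)$. If the maximum is zero, set $\widehat F(t)=0$.

**Step 3 (Empirical error).** Let
$$\mathcal E=\sup_{|z|\le1}\big(|\widehat A-A|+|\widehat G-G|+\|\widehat H-H\|\big).$$
For $|z|\le2$, the $L^4$ norms of $e^{\mathrm izZ}$, $V$ and $X$ are at most $e^{16\kappa^2}$, $3B\|t\|$ and $2B$. Each summand of the three empirical means thus has $L^2$ norm at most $3\Lambda^{16}$. Cauchy's formula on $|z|=2$ gives
$$\mathbb E\mathcal E\le18\Lambda^{16}n^{-1/2}.$$

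**Step 4 (Stability).** Put $\alpha=\Lambda^{-96}$. We have $|A|\le e^{16\kappa^2}$ on $|z|\le4$, and $|A(\bar z)|=|A(z)|$ because $Z$ is symmetric. By Lemma 3, $|A|\ge\alpha$ on both segments for some $\vartheta$.

Suppose $\mathcal E\le\Lambda^{-194}/21$, so that $\mathcal E\le\alpha/4$. On the selected segments we then have $|\widehat A|\ge3\alpha/4$ and $|A|\ge\alpha/2$. On the unit disc, $|G|\le3\Lambda^2$ and $|\phi|\le\Lambda^{1/2}$. It follows that
$$\Big|\frac{\widehat G}{\widehat A}-\frac GA\Big|\le10\Lambda^{194}\mathcal E,\qquad|\widehat Q-Q|\le21\Lambda^{194}\mathcal E\le1,\qquad|e^Q|=\frac{|\phi(-z)\phi(-\bar z)|}{|A(z)A(\bar z)|}\le4\Lambda^{193}.$$
The identity $\widehat He^{\widehat Q}-F=(\widehat H-H)e^{\widehat Q}+F(e^{\widehat Q-Q}-1)$ now gives $\|\widehat F-F\|\le C\Lambda^{195}\mathcal E$.

If $\mathcal E>\Lambda^{-194}/21$, the same bound holds because $\|\widehat F-F\|\le4B\le4\Lambda$. Taking expectations finishes the proof. ∎

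**Proof of Theorem 1.** Split the prompts into $\lceil8\log(1/\eta)\rceil$ batches of size $2n$. Steps 1–3 concern one batch.

**Step 1 (Selection).** By Lemma 1, raw pairs and averaged pairs give estimates with expected errors at most
$$e_1=C(B^2+K\sigma^2)n^{-1/2}+3B^2p_{\rm flip},\qquad e_2=C(B^2+K\sigma^2)n^{-1/2}+6B^2ke^{-\Delta^2/24}.$$
If $\Delta>4\sqrt{\log n}$, then $e_2\le C(k,B)n^{-1/2}$, and we set $e_3=\infty$.

**Step 2 (Deconvolution).** If $\Delta\le4\sqrt{\log n}$, apply (6) and Lemma 4 to averaged pairs, with $\rho=\delta/2$ and $T=\sqrt{M\log n}/(64\sigma)$. We have
$$211\tau^2(T+1)^2\le\tfrac{1266}{4096}\log n+422B^2,\qquad(T+2)^{211}\le Ce^{\delta T}.$$
So the last term of (6) is at most $Ce^{2\delta T}n^{-0.19}$. Since $\frac52\delta T\le\frac5{32}\log n\le0.19\log n$, this is at most $Ce^{-\delta T/2}$. The expected error is therefore at most
$$e_3=C(k,B,\delta)\Big(n^{-1/2}+e^{-\Delta\sqrt{\log n}/128}\Big).$$

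**Step 3 (Combining).** The number $e_*=\min(e_2,e_3)$ is known. Project the raw-pair estimate onto the ball of radius $8e_*$ around the estimate whose bound is $e_*$.

By Markov's inequality, with probability at least $3/4$ this ball contains $\theta$ and the raw-pair error is at most $8e_1$. The projected estimate then has error at most $r_0=16\min(e_1,e_2,e_3)$.

**Step 4 (Confidence).** We use the median device of Nemirovski and Yudin (1983). By Hoeffding's inequality, with probability at least $1-\eta$ more than half of the batch estimates are within $r_0$ of $\theta$.

Among balls centered at a batch estimate and containing more than half of the estimates, take a smallest one. Its radius is at most $2r_0$, and it contains an estimate within $r_0$ of $\theta$. So its center is within $3r_0$ of $\theta$.

**Step 5 (The decoder).** Project this center onto the set of tuples of norm at most $2B^2$ whose last block is symmetric and $\succeq\lambda_0I$. This set is closed, convex, and contains $\theta$. Define $(\widehat L,\widehat b)$ from the projection by the formulas of Definition 1.

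Because $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$, those formulas are Lipschitz on this set, with constant polynomial in $B$ and $1/\lambda_0$. This proves (2) and (3).

**Step 6 (Bounded signals).** Let $\|s\|\le B$, $T'=T+1$ and $m=\lceil e^2BT'\rceil$. For $\|t\|\le T'$, the $m$th derivative of $r\mapsto F(rt/T')$ has norm at most $2B^{m+1}$. Interpolate this function at $r=1/m,2/m,\dots,1$, and evaluate the polynomial at $r=T'$.

The remainder is at most $2B(BT')^m/m!\le2Be^{-m}$. The absolute Lagrange weights sum to at most $(2mT')^{m-1}/(m-1)!\le(2eT')^m$. At the nodes, Lemma 4 gives expected error $Cn^{-1/2}$. With $\rho=\delta/2$, the bound (6) becomes
$$C\Big(e^{-\delta T/2}+e^{\delta T-m}+e^{\delta T}(2eT')^mn^{-1/2}\Big).$$
The margin implies $\delta\le B$, so the second term is at most the first. Take $T=c_0\log n/\log\log n$ with $c_0=c_0(B)$ small. The third term is then at most $Cn^{-1/4}$. Adding this estimate to the candidates in Step 3 proves (4). ∎

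**Proof of Theorem 2.** If the new response does not flip, then $u=u^0+I_{J(s)}\xi$. The prediction error is then
$$(\widehat L-L^{(0)})u^0+(\widehat b-b^{(0)})+\widehat LI_{J(s)}\xi .$$
Step 5 gives $\|\widehat L\|_{\rm op}\le2B^2/\lambda_0$. Markov's inequality gives $\|u^0\|\le B\eta^{-1/4}$ with probability at least $1-\eta$. Given $s$, a $\frac12$-net with at most $5^K$ points gives $\|I_{J(s)}\xi\|\le C\sigma\sqrt{K+\log(1/\eta)}$ with probability at least $1-\eta$. A union bound with Theorem 1 finishes the proof. ∎

## B Derivation for Optimality

### B.1 Pooled Least Squares

**Proof of Proposition 1.** Take $k=2$, $K=1$ and $P=I$. Let $s=x$ be uniform on $\{(\pm1,0),(0,\pm1)\}$, and let $\xi$ be uniform on $\{\pm\frac13\}^2$. The margin is $1$, no flip occurs, and $L^{(0)}=I$.

Both $x$ and $u=\operatorname{TopK}(s+\xi)$ are centered, with $\mathbb Exu^\top=\frac12I$ and $\mathbb Euu^\top=\frac59I$. By the law of large numbers, $\widehat L\to\frac9{10}I$. ∎

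### B.2 Minimax Bounds

We use Le Cam's two-point method. The model requires $s$ to be a function of the observed $x$. The first lemma shows that this does not help an estimator.

**Lemma 5 (Hiding the Intention Map).** *Consider two laws of $(\epsilon,s)$ with $\epsilon\in\{-1,0,1\}$, each with an artifact law, such that $s$ and $\xi$ satisfy Assumptions 1–4. Suppose that the two laws of $(\epsilon_i,v_{i1},\dots,v_{iM})_{i\le N}$ are within $1/4$ in total variation. If the two values of $\mathbb E[\epsilon u^0]^\top(\Sigma^{(0)}_{uu})^{-1}$ are at distance $2r$, then the minimax error is at least $r$, even when only these artifact laws are allowed.*

*Proof.* Let $x=(\epsilon,U,0,\dots,0)$, with $U$ uniform on $[0,1)$ and independent of $\epsilon$. For each of the two laws, let $q(\epsilon,\cdot)$ map the uniform law to the conditional law of $s$ given $\epsilon$. For $\omega\in[0,1)^m$, indexed from $0$, set
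$$s=q\big(\epsilon,\ (mU+\omega_{\lfloor mU\rfloor})\bmod1\big).$$
For every $\omega$, this is a function of $x$, and $(\epsilon,s)$ has the prescribed law. The first row of $L^{(0)}$ is the vector in the statement.

Now draw $\omega$ uniformly. Except with probability $N^2/m$, the integers $\lfloor mU_i\rfloor$ are distinct. Given such values of $U_i$, the pairs $(\epsilon_i,s_i)$ are i.i.d. with the prescribed law. For large $m$, the two mixture laws of the data are therefore at distance less than $1/2$.

An estimator with error below $r$ with probability $3/4$ in every model would force this distance to be at least $1/2$. ∎

From now on, $\tau=\sigma/\sqrt M$ and $\varphi$ is the $\mathcal N(0,\tau^2)$ density. Let $\pi_*$ be the uniform law on vectors with $K$ entries equal to $\pm\delta$ and the others zero.

**Lemma 6 (Reduction to a Line).** *Let $r\mapsto s(r)$ be an isometric affine map. Let $\pi$ be a measure of mass at most $1/4$ on $\{r:s(r)\in\mathcal S_\delta\}$, with $\int\|s(r)\|^4d\pi\le B^4/2$. Let $\nu$ be a signed measure with $|\nu|\le\pi$. If*
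$$\mathcal I:=\int\frac{(\nu*\varphi)^2}{\pi*\varphi}\le\frac1{32N},$$
*then, with artifacts $\mathcal N(0,\sigma^2I)$, the minimax error is at least $B^{-2}\big\|\int\operatorname{TopK}(s(r))\,d\nu\big\|$.*

*Proof.* Under hypothesis $\pm$, give $(\epsilon,s(r))$ the weight $\frac12(\pi\pm\epsilon\nu)(dr)$ for $\epsilon\in\{-1,1\}$. With the remaining probability, draw $s\sim\pi_*$ and an independent uniform sign $\epsilon$.

The law of $s$ is the same under both hypotheses. It satisfies Assumption 4, and $\frac{3K\delta^2}{4k}I\preceq\Sigma^{(0)}_{uu}\preceq B^2I$. Also $\mathbb E[\epsilon u^0]=\pm\int\operatorname{TopK}(s(r))\,d\nu$.

Reveal whether each prompt came from the line; this can only increase the distance between the hypotheses. On the line, $\epsilon$ and the component of the mean response along the line are sufficient. Their densities are $p_\pm=\frac12(\pi\pm\epsilon\nu)*\varphi$. The squared Hellinger distance per prompt is thus at most
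$$\sum_\epsilon\int\frac{(p_+-p_-)^2}{p_++p_-}=2\mathcal I .$$
The total variation for $N$ prompts is at most $\sqrt{2N\mathcal I}\le1/4$. Apply Lemma 5. ∎

The measures $\nu$ come from the function used in Lemma 2. Extremal functions of this kind also govern the approximation of the sign function across a gap (Eremenko and Yuditskii, 2007).

**Lemma 7 (Oscillating Measures).** *For $a,T,\beta>0$ and $j\in\{0,1\}$, let*
$$W(z)=\cos\big(T\sqrt{z^2-a^2}\big),\qquad\Xi_j(z)=\frac{e^{-z^2/(2\beta^2)}}{z^jW(z)}.$$
*Let $\mu_j$ place at each pole of $\Xi_j$ its residue. Then $\mu_j$ is a real signed measure on $\{|r|>a\}$, apart from the atom $\mu_1(\{0\})=1/\cosh(aT)$. It satisfies*
$$\int e^{r^2/(4\beta^2)}d|\mu_0|\le4\beta,\qquad\int e^{r^2/(4\beta^2)}d|\mu_1|\le1+2\beta/a.\tag{7}$$
*For every $h>0$,*
$$\|\mu_j*\varphi\|_\infty\le E_j,\qquad\|\mu_j*\varphi\|_1\le\beta E_j,\qquad E_j=\frac{e^{h^2/(2\beta^2)+h^2/(2\tau^2)}}{h^j\sinh(Th)}.\tag{8}$$

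*Proof.* The function $W$ is entire. Its zeros are simple and equal $\pm r_l$, where $r_l^2=a^2+\omega_l^2$ and $\omega_l=(l+\frac12)\pi/T$ for $l\ge0$. At these points,
$$\frac1{|W'|}=\frac{\omega_l}{Tr_l}\le\frac1T,\qquad\frac1{|r_lW'|}\le\frac1{2aT}.$$
Comparison with an integral gives $\sum_le^{-\omega_l^2/(4\beta^2)}\le2\beta T$, and (7) follows.

Next,
$$2\big(\operatorname{Im}\sqrt{z^2-a^2}\big)^2=|z^2-a^2|-\operatorname{Re}z^2+a^2\ge2(\operatorname{Im}z)^2.$$
Hence $|W|\ge\sinh(Th)$ on the lines $\operatorname{Im}z=\pm h$.

Integrate $\Xi_j(z)\varphi(v-z)$ around the rectangle $|\operatorname{Re}z|\le m\pi/T$, $|\operatorname{Im}z|\le h$, for integers $m\to\infty$. On its vertical sides $W(z)=\cos(Tz)+o(1)$ and $|\cos(Tz)|\ge1$, so these sides contribute nothing in the limit. The residue theorem gives
$$|\mu_j*\varphi(v)|\le\frac{E_j}\pi\int e^{-r^2/(2\beta^2)}\varphi(v-r)\,dr,$$
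which implies (8). ∎

**Proof of Theorem 3.** Take
$$s(r)=(r,\ \delta,\ \underbrace{2\delta,\dots,2\delta}_{K-1},\ 0,\dots,0).$$
If $r=0$ or $|r|\ge2\delta$, then $s(r)\in\mathcal S_\delta$, and the second coordinate of $\operatorname{TopK}(s(r))$ is $\delta\mathbf 1\{r=0\}$.

**Step 1 (The parametric term).** Let $\pi$ and $\nu$ be point masses at $0$, of sizes $1/4$ and $1/(12\sqrt N)$. Then $\mathcal I=1/(36N)$, and Lemma 6 gives $\mathcal R\ge\delta/(12B^2\sqrt N)$.

**Step 2 (The flip term).** If $\Delta>\sqrt{\log N}$, Step 1 already dominates this term. Otherwise $N\ge2$, and we take
$$a=2\delta,\qquad\beta=\max(\delta,\sigma),\qquad T=2\sqrt{\log N}/\tau,\qquad h=\tau\sqrt{\log N}\ge\delta .$$
Then $E_1\le N/(\delta\sinh(2\log N))\le3/(\delta N)$.

Put $\nu=\delta\mu_1/(96\beta)$ and $\pi=|\nu|$. By (7), $\int e^{r^2/(4\beta^2)}d\pi\le1/48$, which gives the mass and moment conditions of Lemma 6. By (8), $\mathcal I\le\|\nu*\varphi\|_1\le1/(32N)$. Therefore
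$$\mathcal R\ge\frac{\delta^2}{96\beta B^2\cosh(aT)}\ge\frac{\delta^2}{96B^3}\,e^{-4\Delta\sqrt{\log N}}.$$

In both steps $x$ is bounded and $\|s\|$ is sub-Gaussian, uniformly in $N$ and $M$. So the noisy code $u$ is sub-Gaussian too. Under $\pi_*$, invariance under signed permutations gives $\mathbb Euu^\top\succeq(K\delta^2/k)I$. These models thus satisfy the assumptions of Lu et al.

**Step 3 (One response).** Let $s/3\sim\pi_*$, $\epsilon=\operatorname{sign}s_1$ and $\gamma=\min(\sigma,\delta)$. Let $\xi$ be uniform on $\{(\pm\gamma,0,\dots,0)\}$. Compare this model with the one that has signal $s+\xi$ and no artifacts.

Both satisfy Assumptions 1–4, and for $M=1$ they give the same law of $(\epsilon,v)$. In both, $\Sigma^{(0)}_{uu}$ is diagonal. The first entries of the vectors in Lemma 5 are $3\delta/(9\delta^2)$ and $3\delta/(9\delta^2+\gamma^2)$. Their difference does not depend on $N$. ∎

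**Proof of Theorem 4.** Fix $\gamma\in(0,1)$. Constants may depend on everything except $N$.

**Step 1 (Upper bound).** Let $\bar v_i$ be the mean of all $M$ responses, and put $\lambda_t=t^\top\Gamma t/(2M)$. Then $F(t)=e^{\lambda_t}\mathbb E[Xe^{\mathrm i\langle t,\bar v\rangle}]$.

Replace the expectation by a sample mean. Replace $\lambda_t$ by $(4MN)^{-1}\sum_i\langle t,v_{i1}-v_{i2}\rangle^2$, clipped at $\sigma^2\|t\|^2/(2M)$. This gives
$$\mathbb E\|\widehat F(t)-F(t)\|\le C(1+\|t\|^2)e^{\sigma^2\|t\|^2/(2M)}N^{-1/2}.$$
With $T=(1-\gamma)\sqrt{\log N}/\tau$, the last term of (6) decays polynomially in $N$. Markov's inequality and Step 5 of the proof of Theorem 1 give $\mathcal R_G\le Ce^{-\rho T}$. Let $\rho\uparrow\delta/\sqrt2$ and $\gamma\downarrow0$.

**Step 2 (The alternatives).** Take
$$a=\delta/\sqrt2,\qquad\beta=\log N,\qquad R=\beta^2,\qquad T=(1+\gamma)\sqrt{\log N}/\tau,\qquad h=T\tau^2,$$
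$$s(r)=\big(R+r/\sqrt2,\ R-r/\sqrt2,\ \underbrace{3R,\dots,3R}_{K-1},\ 0,\dots,0\big).$$
For large $N$ and $a\le|r|\le R$, we have $s(r)\in\mathcal S_\delta$. The first coordinate of $\operatorname{TopK}(s(r))$ is $(R+r/\sqrt2)\mathbf 1\{r>0\}$.

Let $\tilde\mu$ be the restriction of $\mu_0$ to $[-R,R]$. By (7), $\int_{|r|>R/2}(R+|r|)\,d|\mu_0|$ decays faster than every power of $N$. Set
$$\nu=R^{-6}\tilde\mu,\qquad\pi=R^{-6}\big(|\tilde\mu|+\mathbf 1\{a\le|r|\le R\}\,dr\big).$$
The mass of $\pi$ is $O(R^{-5})$, so $\int\|s(r)\|^4d\pi\to0$.

On $[-R,R]$ we have $\pi*\varphi\ge cR^{-6}$. Outside this interval we use $|\nu*\varphi|\le\pi*\varphi$. Since $E_0=O(N^{-(1+\gamma)^2/2})$,
$$\mathcal I\le CR\,\|\tilde\mu*\varphi\|_\infty^2+\int_{|v|>R}|\tilde\mu|*\varphi=o(1/N).$$

**Step 3 (Their separation).** Integrate $(R+z/\sqrt2)\Xi_0(z)$ around the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le h$, closing it on the right as in Lemma 7. The horizontal sides contribute $O(1/N)$, because $Th=(1+\gamma)^2\log N$. On the imaginary axis, the odd part of the integrand cancels. Hence
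$$\Big|\int_{r>0}\big(R+r/\sqrt2\big)\,d\tilde\mu\Big|=\frac R{2\pi}\int_{-h}^h\frac{e^{u^2/(2\beta^2)}\,du}{\cosh\big(T\sqrt{a^2+u^2}\big)}+O(1/N).$$
The range $|u|\le1/T$ alone contributes at least $Re^{-aT-1}/(\pi T)$. So the left side is at least $e^{-aT}$ for large $N$. Lemma 6 gives
$$\mathcal R_G\ge B^{-2}R^{-6}e^{-aT}=\exp\Big(-(1+\gamma+o(1))\,\Delta\sqrt{\tfrac12\log N}\Big).$$
Letting $\gamma\downarrow0$ completes the proof. ∎
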